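# Hierarchical Kernels on Arbitrary Input Sets: A Dichotomy and Sharp Bounds for the Gain from Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical kernel is obtained by applying a univariate function repeatedly to a base kernel. Huang, Lu and Zhang proved that, for the Gaussian kernel on $\mathbb R^d$ and the exponential function, every layer strictly enlarges the reproducing kernel Hilbert space. We give a necessary and sufficient condition for this behavior, valid for every base kernel on every set. Either all layers enlarge the space or the spaces stabilize, according to an index of the base kernel alone. For the Gaussian kernel on $X\subseteq\mathbb R^d$, all layers enlarge the space exactly when unit balls contain unboundedly many points of $X$. When the maximal number $M$ of such points is finite, we estimate the squared norm of the embedding of a deeper space into the space of depth $n$. The infimum of its logarithm over such sets is asymptotic to $(d!\,M)^{1/d}\log^{(n+1)}M$, and the supremum has order $M\sqrt{\log^{(n)}M}$, where $\log^{(n)}$ is the $n$-fold iterated logarithm.

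**Keywords:** hierarchical kernels, reproducing kernel Hilbert spaces, Gaussian kernels, embedding constants, exponential sums

## 1. Introduction

A kernel method selects its predictor from the reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ of a kernel $K$ and measures complexity by the norm of that space. Deep kernel learning imitates the layers of a neural network by forming the hierarchical kernels

$$K_0=K,\qquad K_{n+1}=g(K_n),\quad n\ge0, \tag{1}$$

where $g$ is an entire function with nonnegative Maclaurin coefficients. One would like to know whether a new layer supplies new functions, and how much it lowers the norm needed to fit given data.

Huang et al. (2023) studied the first question for three families of kernels on the whole of $\mathbb R^d$. Their main result, Theorem 18, describes the spaces generated by the Gaussian kernel and $g=\exp$ and shows that they increase strictly. They also proved strict growth for the Gaussian kernel with polynomial $g$ and for polynomial kernels with $g=\exp$, and stabilization for two exponential kernels. Their proofs of strictness use the behavior at infinity of a Fourier transform or of the kernel. Analytic continuation transfers these conclusions to sets of uniqueness, such as sets with interior points. It does not cover general input sets, and it gives no information on finite samples.

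This paper strengthens their theorem in three ways.

First, we treat every base kernel. If $g$ is not affine and $g'(0)>0$, the spaces $\mathcal H_{K_n}$ increase strictly at every layer unless

$$\mathcal H_{K^{N+1}}\subseteq\mathcal H_{(1+K)^N}\quad\text{for some }N, \tag{2}$$

in which case they are eventually constant (Theorem 8). Condition (2) does not involve $g$.

Second, we decide this condition for the Gaussian kernel on every $X\subseteq\mathbb R^d$. With $B(a,R)$ denoting a closed ball, put

$$M(X)=\sup_{a\in\mathbb R^d}\#\big(X\cap B(a,1)\big).$$

For every nonaffine $g$, all layers enlarge the space if and only if $M(X)=\infty$ (Theorem 16).

Third, we quantify the growth. Let $G_n$ be the hierarchical Gaussian kernels for $g=\exp$. For $m>n\ge1$, let $\Lambda_{m,n}(X)$ be the supremum, over all labels on $X$, of the factor by which the least squared norm of an interpolant drops when $G_n$ is replaced with $G_m$. Our main result, Theorem 15, states that for large finite $M=M(X)$,

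$$(1-o(1))\,(d!\,M)^{1/d}\log^{(n+1)}M\ \le\ \log\Lambda_{m,n}(X)\ \le\ C_d\,M\sqrt{\log^{(n)}M}.$$

The lower bound is optimal including its constant, and the upper bound has the optimal order. No separation of the points is assumed.

Section 2 collects background material and Section 3 proves the dichotomy. Sections 4, 5 and 6 treat Gaussian, exponential and polynomial base kernels, and Section 7 concludes.

We close the introduction with other related work. Inclusions between RKHSs were studied by Aronszajn (1950) and Zhang and Zhao (2013), and Gaussian spaces by Steinwart et al. (2006). The special case $\mathcal H_{K^2}\subseteq\mathcal H_K$ of (2) describes the reproducing kernel Hilbert algebras of Giannakis and Montgomery (2024). For $g=\exp$, our dichotomy is a kernel analogue of a theorem of Shimura and Watanabe (2005), who characterized O-subexponential infinitely divisible laws through convolution powers of their Lévy measures. The effect of depth on neural kernels on the sphere was studied by Bietti and Bach (2021) and Holzmüller and Schölpple (2025). Mohammadigohari and Sang (2026) compare the hierarchy of Huang et al. with a different, adaptive construction. These three papers concern other questions than the criterion and the embedding constants obtained here.

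## 2. Preliminaries

All function spaces are complex, and $\mathbb Z_+=\{0,1,2,\dots\}$. For a function $K$ on $X\times X$ and a finitely supported $c:X\to\mathbb C$, write

$$K[c]=\sum_{x,y}c_x\overline{c_y}K(x,y).$$

We call $K$ a *kernel* if $K[c]\ge0$ for all $c$. Write $K\ll G$ if $G-K$ is a kernel, and let

$$\lambda(K,G)=\inf\{\lambda\ge0:K\ll\lambda G\}\in[0,\infty].$$

We write $K\preceq G$ if $\lambda(K,G)<\infty$, and $K\asymp G$ if $K\preceq G\preceq K$. The relation $\ll$ between kernels is preserved by sums, pointwise limits and restrictions. By the Schur product theorem, it is also preserved by products.

**Lemma 1** *(Aronszajn, 1950; Zhang and Zhao, 2013)*

1. *$\mathcal H_K\subseteq\mathcal H_G$ if and only if $K\preceq G$. The embedding then has norm $\sqrt{\lambda(K,G)}$.*
2. *Addition $\bigoplus_{j=1}^q\mathcal H_{L_j}\to\mathcal H_{L_1+\dots+L_q}$, pointwise multiplication $\bigotimes_{j=1}^q\mathcal H_{L_j}\to\mathcal H_{L_1\cdots L_q}$ and restriction $\mathcal H_K\to\mathcal H_{K|_Y}$ to a subset $Y$ are coisometries. In particular, they are onto and have bounded right inverses.*

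Call $f(z)=\sum_ka_kz^k$ *admissible* if it is entire and all $a_k\ge0$. Put $\operatorname{supp}f=\{k:a_k>0\}$. Admissible functions take kernels to kernels.

On $\mathbb R^d$ we use the Gaussian and dot-product kernels

$$\mathbb G_s(x,y)=e^{-s\|x-y\|^2},\qquad D_s(x,y)=e^{2s\,x\cdot y},\qquad s\ge0.$$

With $P_c(\xi)=\sum_xc_xe^{ix\cdot\xi}$, we have for $s>0$

$$\mathbb G_s[c]=\int_{\mathbb R^d}|P_c(\xi)|^2u_s(\xi)\,d\xi,\qquad u_s(\xi)=(4\pi s)^{-d/2}e^{-\|\xi\|^2/(4s)}. \tag{3}$$

Moreover $\mathbb G_s(x,y)=e^{-s\|x\|^2}D_s(x,y)e^{-s\|y\|^2}$. Hence, for $s>0$, the matrices of both kernels at distinct points are positive definite. The next lemma uses the complex extension of Gaussian spaces, as in Steinwart et al. (2006).

**Lemma 2** *For $0<s\le t$,*

$$\mathbb G_s\ll(t/s)^{d/2}\,\mathbb G_t,\qquad 1\ll D_s\ll D_t,\qquad \mathbb G_s\ll2^{d/2}D_{4s}.$$

**Proof** The first relation follows from (3), and the second from the power series of $D_s$.

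For the third, a function $f$ of norm one in $\mathcal H_{\mathbb G_s}$ has the form $f(x)=\int e^{ix\cdot\xi}\varphi(\xi)u_s(\xi)d\xi$ with $\int|\varphi|^2u_s=1$. It extends to an entire function, and the Cauchy–Schwarz inequality gives $|f(x+iy)|^2\le e^{4s\|y\|^2}$. Therefore

$$(8s/\pi)^d\int_{\mathbb C^d}|f(z)|^2e^{-8s\|z\|^2}dz\le2^{d/2}.$$

The left side is the squared norm in the Fock space with kernel $e^{8s\,z\cdot\bar w}$ (Bargmann, 1961). This kernel restricts to $D_{4s}$ on $\mathbb R^d$, so Lemma 1 applies. ■

## 3. General Characterizations

In this section $K$ is an arbitrary kernel on an arbitrary set.

**Definition 3** *The **index** $\nu(K)$ is the least $N\in\mathbb Z_+$ such that $K^{N+1}\preceq(1+K)^N$. If there is no such $N$, then $\nu(K)=\infty$.*

Since $(1+K)^N\asymp1+K+\dots+K^N$, the condition is equivalent to $(1+K)^{N+1}\preceq(1+K)^N$. Multiplication by $1+K$ shows that it persists for larger $N$. Thus the spaces $\mathcal H_{(1+K)^N}$ increase strictly until $N=\nu(K)$ and are constant afterwards. If $\nu(K)\le N<\infty$, iteration gives $C\ge1$ such that

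$$(1+K)^k\ll(1+K)^{N+k}\ll C^k(1+K)^N,\qquad k\in\mathbb Z_+. \tag{4}$$

For $S\subseteq\mathbb Z_+$, let $\langle S\rangle$ be the set of finite sums of elements of $S$, including $0$. There is always a finite $S_0\subseteq S\setminus\{0\}$ with $\langle S_0\rangle=\langle S\rangle$. Indeed, if $q\in S$ is positive, then $\langle S\rangle$ is generated by $q$ and its least elements in the residue classes modulo $q$. These involve only finitely many elements of $S$.

Our aim is to show that composition does not affect finiteness of the index. This takes three lemmas.

**Lemma 4** *Let $L$ be a kernel with $\nu(L)\le N<\infty$, and suppose that $K^r\preceq1+L$ for each $r\in S$. Then $f(K)\preceq(1+L)^N$ for every admissible $f$ with $\operatorname{supp}f\subseteq\langle S\rangle$. In particular, if $\nu(K)\le N<\infty$, then $f(K)\preceq(1+K)^N$ for every admissible $f$.*

**Proof** Choose $C_1\ge1$ with $K^r\ll C_1(1+L)$ for all $r\in S_0$. Every $k\in\langle S\rangle$ is a sum of at most $k$ elements of $S_0$. By (4) applied to $L$,

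$$K^k\ll C_1^k(1+L)^k\ll(CC_1)^k(1+L)^N.$$

Summation gives $f(K)\ll f(CC_1)(1+L)^N$. For the last assertion take $S=\{1\}$ and $L=K$. ■

The next proof absorbs the tail of a series, a device familiar from the theory of compound distributions (compare Shimura and Watanabe, 2005).

**Lemma 5** *If $f$ is admissible, is not a polynomial, and satisfies $f(2K)\preceq f(K)$, then $\nu(K)<\infty$.*

**Proof** Let $f=\sum a_kz^k$ and $f(2K)\ll Cf(K)$. Choose $N$ with $2^N\ge C+1$. Then

$$\sum_{k>N}a_kK^k\ll\sum_{k>N}(2^k-C)a_kK^k\ll C\sum_{k\le N}a_kK^k.$$

Any $k>N$ with $a_k>0$ therefore satisfies $K^k\preceq(1+K)^{k-1}$. ■

The third lemma adapts to tensor products the classical algebraic device of multiplying a relation by its conjugates under roots of unity.

**Lemma 6** *For kernels $K,L$ and integers $q\ge1$, we have $\nu(K+L)\le\nu(K)+\nu(L)$ and $\nu(K^q)\le\nu(K)$.*

**Proof** In each inequality we may assume that the right side is finite. By (4), all $a,b\in\mathbb Z_+$ satisfy

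$$K^aL^b\preceq(1+K)^{\nu(K)}(1+L)^{\nu(L)}\ll(1+K+L)^{\nu(K)+\nu(L)}.$$

This proves the first inequality.

Let $N=\nu(K)$ and $\mathcal H=\mathcal H_{K^{N+1}}$. By Lemma 1, there are bounded operators $T_j:\mathcal H\to\mathcal H_{K^j}$, $0\le j\le N$, with $f=\sum_{j\le N}T_jf$ for all $f\in\mathcal H$. Put $T_{N+1}=-I$, so that $\sum_{j=0}^{N+1}T_jf=0$.

For $\mathbf j\in\{0,\dots,N+1\}^q$, write $|\mathbf j|=j_1+\dots+j_q$. Let $U_{\mathbf j}:\mathcal H^{\otimes q}\to\mathcal H_{K^{|\mathbf j|}}$ be $T_{j_1}\otimes\dots\otimes T_{j_q}$ followed by pointwise multiplication. With $\zeta=e^{2\pi i/q}$ and any integer $a$,

$$\sum_{\mathbf j}\zeta^{\sum_l(a+l)j_l}\,U_{\mathbf j}(f_1\otimes\dots\otimes f_q)=\prod_{l=1}^q\Big(\sum_{j=0}^{N+1}\zeta^{(a+l)j}T_jf_l\Big)=0,$$

because the factor with $q\mid a+l$ vanishes. Point evaluations are continuous, so the identity extends to all of $\mathcal H^{\otimes q}$. Averaging over $a=1,\dots,q$ gives

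$$\sum_{\mathbf j:\ q\text{ divides }|\mathbf j|}\zeta^{\sum_l l\,j_l}\,U_{\mathbf j}=0.$$

The term with $\mathbf j=(N+1,\dots,N+1)$ maps onto $\mathcal H_{K^{q(N+1)}}$. Every other term maps into some $\mathcal H_{K^{qk}}$ with $k\le N$. Hence $\mathcal H_{K^{q(N+1)}}\subseteq\mathcal H_{(1+K^q)^N}$. ■

**Proposition 7** *Let $f$ be admissible and nonconstant. Then $\nu(f(K))<\infty$ if and only if $\nu(K)<\infty$.*

**Proof** Let $S=\operatorname{supp}f$. If $\nu(K)<\infty$, then $L=\sum_{r\in S_0}K^r$ has a finite index $N$ by Lemma 6. Lemma 4, applied to $S_0$, gives

$$f(K)^{N+1}\preceq(1+L)^N\preceq(1+f(K))^N.$$

Conversely, let $\nu(f(K))\le N$ with $1\le N<\infty$. If $f$ is a polynomial of degree $q$, then

$$K^{q(N+1)}\preceq f(K)^{N+1}\preceq(1+f(K))^N\preceq(1+K)^{qN},$$

so $\nu(K)<\infty$. Otherwise $\Phi=(1+f)^N$ is not a polynomial, and $\Phi(2z)$ has support in $\langle S\rangle$. Lemma 4 with $L=f(K)$ gives $\Phi(2K)\preceq\Phi(K)$, and Lemma 5 finishes the proof. ■

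We can now state the dichotomy. As observed by Huang et al. (2023, Proposition 10), the condition $g'(0)>0$ ensures $\mathcal H_{K_n}\subseteq\mathcal H_{K_{n+1}}$.

**Theorem 8** *Let $g$ be admissible and not affine, with $g'(0)>0$, and define $K_n$ by (1). The following are equivalent:*

*(a) $\nu(K)<\infty$;*

*(b) $\mathcal H_{K_{n+1}}=\mathcal H_{K_n}$ for some $n\ge0$;*

*(c) $\mathcal H_{K_{n+1}}=\mathcal H_{K_n}$ for all sufficiently large $n$.*

*Thus every layer strictly enlarges the space if and only if $\nu(K)=\infty$. The implication (b)$\Rightarrow$(a) also holds when $g'(0)=0$.*

**Proof** Let $f_n$ be the $n$-th iterate of $g$, so that $K_n=f_n(K)$. Fix $q\ge2$ in $\operatorname{supp}g$.

Clearly (c) implies (b). If (b) holds, then $K_n^q\preceq K_{n+1}\preceq K_n$. Hence $\nu(K_n)\le q-1$, and Proposition 7 gives (a). This step does not use $g'(0)>0$.

Assume (a), and suppose first that $g(0)>0$. Then $\operatorname{supp}f_1\supseteq\{0,1\}$ and $\operatorname{supp}f_{n+1}\supseteq\operatorname{supp}f_n^q$. By induction, $\operatorname{supp}f_{n+1}\supseteq\{0,\dots,q^n\}$. Together with Lemma 4, this gives $K_{n+1}\asymp(1+K)^{\nu(K)}$ whenever $q^n\ge\nu(K)$.

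Suppose now that $g(0)=0$. Write $g(z)=zh(z)$ and $S=\operatorname{supp}h$, and note that $0\in S$. Then $f_n(z)=z\varphi_n(z)$, where

$$\varphi_0=1,\qquad\varphi_{n+1}(z)=\varphi_n(z)\,h(z\varphi_n(z)).$$

By induction, $\operatorname{supp}\varphi_n$ lies in $\langle S\rangle$ and contains every sum of at most $n$ elements of $S$. The kernel $L=\sum_{r\in S_0}K^r$ has a finite index $N$ by Lemma 6. For $n\ge N$ we have $(1+L)^N\preceq\varphi_n(K)$, and Lemma 4 gives the reverse relation. Hence $K_n\asymp K(1+L)^N$ for all $n\ge N$. ■

**Corollary 9** *Let $K_n$ be given by (1).*

1. *If $g=\exp$ and $\nu(K)<\infty$, then $\mathcal H_{K_n}=\mathcal H_{(1+K)^{\nu(K)}}$ for all $n\ge1$. Thus, for $g=\exp$, we have $\nu(K)=\infty$ if and only if $\mathcal H_{K_1}\ne\mathcal H_{K_2}$.*
2. *If $\operatorname{supp}g=\{0,\dots,q\}$ with $q\ge2$, and $n\ge1$, then $\mathcal H_{K_n}\subsetneq\mathcal H_{K_{n+1}}$ if and only if $q^n<\nu(K)$.*

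**Proof** In the first case $\operatorname{supp}f_n=\mathbb Z_+$, and Lemma 4 and Theorem 8 apply. In the second case $\operatorname{supp}f_n=\{0,\dots,q^n\}$, so $K_n\asymp(1+K)^{q^n}$. ■

## 4. Hierarchical Gaussian Kernels

We now take a nonempty set $X\subseteq\mathbb R^d$ and the base kernel $G_0=\mathbb G_1$. Other widths reduce to this one by a dilation of $X$.

### 4.1 Composition with the Exponential Function

Let $e_0(z)=z$ and $e_{n+1}=\exp(e_n)$. For $n\ge1$, write $e_n(z)=\sum_kb_{n,k}z^k$. All $b_{n,k}$ are positive. Put

$$G_n=e_n(G_0)=\sum_{k\ge0}b_{n,k}\mathbb G_k,\qquad v_n=\sum_{k\ge1}b_{n,k}u_k.$$

By Lemma 1, the quantity described in the introduction is

$$\Lambda_{m,n}(X)=\lambda(G_m|_X,G_n|_X)=\sup_{c\ne0}\frac{G_m[c]}{G_n[c]},$$

where $c$ is finitely supported in $X$. It is translation invariant and increases with $X$. It also increases with $m$, because $G_m\ll G_{m+1}$.

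We begin with elementary estimates. For $n=2$, the first is a weak form of the classical asymptotics of the Bell numbers. We set $\log^{(0)}k=k$.

**Lemma 10** *For fixed $n\ge1$, as $k\to\infty$ and $R=\|\xi\|\to\infty$,*

$$\log b_{n,k}=-k\log^{(n)}k+O(k),\qquad\log v_n(\xi)=-(1+o(1))R\sqrt{\log^{(n)}R}.$$

**Proof** For $\rho=\log^{(n-1)}k$ we have $b_{n,k}\le e_n(\rho)\rho^{-k}=e^k\rho^{-k}$. This is the upper bound for $b_{n,k}$.

The lower bound holds for $n=1$, since $1/k!\ge k^{-k}$. The identity $e_{n+1}(z)=e_n(e^z)$ gives

$$k!\,b_{n+1,k}=\sum_jb_{n,j}\,j^k. \tag{5}$$

Take $j=\lceil k/\log^{(n)}k\rceil$. The induction hypothesis gives $b_{n,j}\ge e^{-O(k)}$. Hence $b_{n+1,k}\ge b_{n,j}(j/k)^k\ge e^{-O(k)}(\log^{(n)}k)^{-k}$, as required.

The lower bound for $v_n$ comes from the single term $k=\lceil R/(2\sqrt{\log^{(n)}R})\rceil$. For the upper bound, the terms with $k\le R/\log R$ contribute at most $e_n(1)e^{-(R\log R)/4}$. For all larger $k$ we have $b_{n,k}\le2^{-k}e^{-k\ell}$, with a common $\ell=(1-o(1))\log^{(n)}R$. Since $k\ell+R^2/(4k)\ge R\sqrt\ell$, these terms contribute at most $e^{-R\sqrt\ell}$. ■

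The next lemma is the main tool for the lower bound. It applies to every configuration of points in a ball, because the diagonal factors relating $\mathbb G_s$ to $D_s$ have a controlled effect on determinants.

**Lemma 11** *Let $F\subseteq B(0,1)$ have $M$ points and let $0<\delta<1$. Let $r,p$ be positive integers with $\binom{r-1+d}{d}\le(1-\delta)M$. Let $0<s\le t$ and $T=4^pt$. If $\mathbb G_T\ll\Gamma D_s$ on $F$, then*

$$\Big(1+\frac1{p\delta}\Big)\log\Gamma\ \ge\ r\log\frac ts-\frac{4T+2pd}{\delta}.$$

**Proof** We identify kernels with their matrices on $F$. Since $F\subseteq B(0,1)$, we have $\det D_a\le e^{2aM}\det\mathbb G_a$ for all $a>0$. The hypothesis and Lemma 2 give

$$\det D_T\le(e^{2T}\Gamma)^M\det D_t.$$

The ratio $\det D_T/\det D_t$ is the product of the $p$ ratios $\det D_{4a}/\det D_a$ with $a=t,4t,\dots,4^{p-1}t$. So one of these values of $a$ satisfies

$$\det D_{4a}\le(e^{2T}\Gamma)^{M/p}\det D_a\le(e^{4T}\Gamma^{1/p})^M\det\mathbb G_a. \tag{6}$$

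Let $\theta_1,\dots,\theta_M$ be the eigenvalues of $D_{4a}^{-1/2}\mathbb G_aD_{4a}^{-1/2}$. By Lemma 2, they lie in $(0,2^{d/2}]$.

Let $V$ be the space of $c\in\mathbb C^F$ with $\sum_xc_xx^\alpha=0$ for all $|\alpha|<r$. Then $\dim V\ge\delta M$. For $c\in V$, the terms of degree below $r$ in the power series of $D_s[c]$ vanish, and the others are nonnegative. Hence $D_s[c]\le(s/t)^rD_t[c]$. By Lemma 2,

$$\mathbb G_a[c]\le2^{pd}\,\mathbb G_T[c]\le\eta\,D_{4a}[c],\qquad\eta:=2^{pd}\,\Gamma\,(s/t)^r.$$

By the min–max principle, at least $\delta M$ of the $\theta_j$ are at most $\eta$. If $\eta\le1$, it follows that $\prod_j\theta_j\le(2^{d/2}\eta^\delta)^M$. If $\eta>1$, this bound is immediate. Comparison with (6) yields

$$e^{-4T}\Gamma^{-1/p}\le2^{d/2}\eta^\delta.$$

Take logarithms and use $(\delta pd+d/2)\log2\le2pd$. ■

The following estimate will show that the lower bound is attained. For a polynomial $q$, put $I_s(q)=\mathbb E|q(\sqrt{2s}\,Z)|^2$, where $Z$ is a standard Gaussian vector in $\mathbb R^d$.

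**Lemma 12** *If $\deg q\le r$, $s>0$ and $t\ge0$, then $I_t(q)\le e^{2dr}\max\{1,t/s\}^rI_s(q)$.*

**Proof** On polynomials of degree at most $r$, define $\|\sum q_\alpha\xi^\alpha\|_*^2=\sum|q_\alpha|^2\alpha!$. Let $\Delta$ be the Laplacian. The Hermite polynomials $e^{-\Delta/2}\xi^\alpha$ are orthogonal for the law of $Z$, with squared norms $\alpha!$. Thus $\mathbb E|q(Z)|^2=\|e^{\Delta/2}q\|_*^2$.

Each partial derivative has operator norm at most $\sqrt r$ for $\|\cdot\|_*$. So $e^{\pm\Delta/2}$ have norms at most $e^{dr/2}$, and

$$e^{-dr}\|q\|_*^2\le\mathbb E|q(Z)|^2\le e^{dr}\|q\|_*^2.$$

Apply this to $q(\sqrt{2s}\,\cdot)$ and $q(\sqrt{2t}\,\cdot)$, and use $\|q(\rho\,\cdot)\|_*\le\max\{1,\rho\}^r\|q\|_*$ for $\rho\ge0$. ■

The upper bound rests on a growth inequality for exponential sums. It is related to the inequalities of Turán–Nazarov (Nazarov, 1993), which depend on the total number of frequencies, and of Ingham (see Jaming and Saba, 2023), which assume a gap condition. Here only the local count enters. As in Prony's method, we derive a recurrence from a product that vanishes at the frequencies.

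**Lemma 13** *There are $\tau,A>0$, depending only on $d$, with the following property. Let $M=M(X)<\infty$, let $c$ be finitely supported in $X$, and put $\mathcal N(R)=\|P_c\|_{L^2(B(0,R))}$. Then*

$$\mathcal N(R)\le e^{\tau R}\,\mathcal N(AM),\qquad R\ge0.$$

**Proof** Let $c\ne0$ have support $F$. Fix a smooth probability density $\rho$ supported in $B(0,1/4)$, and let $\psi(z)=\int e^{iz\cdot\eta}\rho(\eta)d\eta$. Then $\psi(0)=1$, $|\psi|\le1$, and $\psi$ decreases rapidly. A cube of side $d^{-1/2}$ contains at most $M$ points of $F$. Hence there is a positive integer $C_0=C_0(d)$ with

$$\sum_{x\in F}|\psi(z-x)|\le L:=C_0M,\qquad z\in\mathbb R^d.$$

*A recurrence.* Fix a unit vector $\omega$ and put

$$q_x(z)=e^{-i\omega\cdot(z-x)}\psi(z-x),\qquad Q(t,z)=\prod_{x\in F}(1-tq_x(z)).$$

Expand $1/Q(t,z)=\sum_jh_j(z)t^j$ for $|t|<1$. Define $w_j$ by the polynomial identity

$$1-Q(t,z)\sum_{j<L}h_j(z)t^j=\sum_{j\ge L}w_j(z)t^j.$$

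Each $w_j$ is a homogeneous polynomial of degree $j$ in the functions $q_x$, whose spectra lie in $B(-\omega,1/4)$. Thus $w_j(z)=\int e^{iz\cdot\eta}W_j(\eta)d\eta$, with $W_j$ smooth and supported in $B(-j\omega,j/4)$.

For $x\in F$ we have $Q(1,x)=0$, so $\sum_jw_j(x)=1$. Consequently,

$$P_c(\xi)=\sum_{j\ge L}\int P_c(\xi+\eta)W_j(\eta)\,d\eta. \tag{7}$$

*Size of the coefficients.* On $|t|=1/2$ we have $|1-tq_x|\ge e^{-|q_x|}$. Cauchy's estimate gives $|h_j|\le2^je^L$. On $|t|=T\ge1$ we therefore have $|Q|\le e^{TL}$ and $|\sum_{j<L}h_jt^j|\le e^L(2T)^L$. A second use of Cauchy's estimate gives

$$\|w_j\|_\infty\le(2Te^{T+1})^L\,T^{-j},\qquad j\ge L,\ T\ge1. \tag{8}$$

In particular, $T=1$ gives $\|w_j\|_\infty\le e^{3j}$.

*Localization.* Cover $\mathbb R^d$ by $\kappa=\kappa(d)$ cones of the form $\{\xi:\xi\cdot\omega\ge\frac34\|\xi\|\}$. Let $\xi$ lie in such a cone, with $\|\xi\|\le R$. If $j\le R/2$, convexity in $\|\xi\|$ gives

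$$\|\xi-j\omega\|^2\le\|\xi\|^2-\tfrac32j\|\xi\|+j^2\le\max\{j^2,R^2-jR\}\le(R-j/2)^2.$$

In that case the $j$-th integral in (7) only involves $P_c$ on $B(0,R-j/4)$. For every $j$, it only involves $P_c$ on $B(0,R+2j)$. By Plancherel's theorem, the $j$-th integral operator has norm $\|w_j\|_\infty$ on $L^2(\mathbb R^d)$.

Choose $\tau$ such that $\kappa\sum_{j\ge1}e^{(3-\tau/4)j}\le\frac12$. Put $T=2e^{2\tau}$ and $C_1=2Te^{T+1}$. Apply the integral operators to $P_c$ truncated to the balls just described, and sum over the cones. By (8),

$$\mathcal N(R)\le\kappa\sum_{1\le j\le R/2}e^{3j}\mathcal N(R-j/4)+\kappa C_1^L\sum_{j>R/2}T^{-j}\mathcal N(R+2j). \tag{9}$$

Since $P_c$ is bounded and nonzero, $e^{-\tau R}\mathcal N(R)$ attains a positive maximum at some $R_0$. Thus

$$\mathcal N(R)\le e^{\tau(R-R_0)}\mathcal N(R_0),\qquad R\ge0.$$

Insert this bound into (9) at $R=R_0$ and divide by $\mathcal N(R_0)$. We obtain $1\le\frac12+2\kappa C_1^L2^{-R_0/2}$. Hence $R_0\le AM$ with $A=A(d)$, and the last display proves the lemma. ■

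**Corollary 14** *Let $f=\sum a_kz^k$ be admissible and nonconstant, and put $v_f=\sum_{k\ge1}a_ku_k$. In the setting of Lemma 13,*

$$\Big(\min_{B(0,AM)}v_f\Big)\,\mathcal N(AM)^2\le\big(f(G_0)-f(0)\big)[c]\le C_f\,\mathcal N(AM)^2,$$

*where $C_f$ depends only on $f$ and $d$.*

**Proof** By (3), the middle term is $\int|P_c|^2v_f$, which gives the first inequality. Let $\sigma=2\tau+1$. Since $\|\xi\|^2/(4k)\ge\sigma\|\xi\|-k\sigma^2$, we have $v_f(\xi)\le f(e^{\sigma^2})e^{-\sigma\|\xi\|}$. By Lemma 13,

$$\int|P_c|^2e^{-\sigma\|\xi\|}d\xi\le\sum_{j\ge0}e^{-\sigma j}\mathcal N(j+1)^2\le2e^{2\tau}\mathcal N(AM)^2.$$

This gives the second inequality. ■

We now prove the main result.

**Theorem 15** *Fix $d\ge1$ and $m>n\ge1$. Then $\Lambda_{m,n}(X)<\infty$ if and only if $M(X)<\infty$. Moreover, as $M\to\infty$,*

$$\inf_{X:\,M(X)=M}\log\Lambda_{m,n}(X)=(1+o(1))\,(d!\,M)^{1/d}\log^{(n+1)}M, \tag{10}$$

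*and, with $A=A(d)$ from Lemma 13,*

$$\frac\pi2-o(1)\ \le\ \sup_{X:\,M(X)=M}\frac{\log\Lambda_{m,n}(X)}{M\sqrt{\log^{(n)}M}}\ \le\ A+o(1). \tag{11}$$

**Proof** *Step 1: the lower bound in (10).* By monotonicity and translation invariance, it suffices to bound $\Lambda=\Lambda_{n+1,n}(F)$ from below for an $M$-point set $F\subseteq B(0,1)$.

Fix $\delta\in(0,1)$ and a positive integer $p$. Error terms in this step depend only on $d,n,\delta,p$. Let $r$ be the largest integer with $\binom{r-1+d}{d}\le(1-\delta)M$, and put $\ell=\log^{(n)}r$. Then

$$r\sim(d!\,(1-\delta)M)^{1/d},\qquad\log\ell\sim\log^{(n+1)}M.$$

We claim that

$$\Big(1+\frac1{p\delta}\Big)\log\Lambda\ge(1-o(1))\,r\log\ell. \tag{12}$$

We may assume $\log\Lambda\le2r\log\ell$. Put $J=\lceil4r(\log\ell)/\ell\rceil$. For large $r$ we have $r/\log r\le J\le r$, so $\log^{(n)}J\sim\ell$. By Lemma 10, for large $r$ and all $k>J$,

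$$\log\frac{b_{n+1,k}}{b_{n,k}}\ge\frac34k\log^{(n)}k\ge(3-o(1))\,r\log\ell\ge\log(2\Lambda).$$

On $F$ we therefore have

$$\sum_{k>J}b_{n,k}\mathbb G_k\ll\frac1{2\Lambda}G_{n+1}\ll\frac12G_n.$$

Absorbing this tail and using Lemma 2, we obtain on $F$

$$G_n\ll2\sum_{k\le J}b_{n,k}\mathbb G_k\ll2^{1+d/2}e_n(1)\,D_{4J}.$$

Now let $s=4J$, $t=\lfloor r/\log\ell\rfloor$ and $T=4^pt$. Lemma 10 gives $|\log b_{n+1,T}|=O(r)$. Since $b_{n+1,T}\mathbb G_T\ll G_{n+1}\ll\Lambda G_n$ on $F$, it follows that

$$\mathbb G_T\ll\Gamma D_s\ \text{ on }F,\qquad\log\Gamma=\log\Lambda+O(r).$$

Also $T=O(r)$ and $t/s\sim\ell/(16(\log\ell)^2)$, so $\log(t/s)\sim\log\ell$. Lemma 11 now gives (12). Letting $M\to\infty$, then $p\to\infty$, and then $\delta\to0$ proves the lower bound.

If $M(X)=\infty$, then $X$ contains translates of such sets $F$ with $M$ arbitrarily large. Hence $\Lambda_{m,n}(X)=\infty$.

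*Step 2: the upper bound in (10).* We let the points coalesce, as in the flat limit of kernel interpolation (Driscoll and Fornberg, 2002). Let $r$ be the least integer with $\binom{r+d}{d}\ge M$, so that $r\sim(d!\,M)^{1/d}$. Put $Y=\{\alpha\in\mathbb Z_+^d:|\alpha|\le r\}$. For small $\varepsilon>0$, every $M$-point subset $X$ of $\varepsilon Y$ has $M(X)=M$ and $\Lambda_{m,n}(X)\le\Lambda_{m,n}(\varepsilon Y)$.

The functions

$$\prod_{j=1}^d\Big(\frac{e^{i\varepsilon\xi_j}-1}{i\varepsilon}\Big)^{\alpha_j},\qquad\alpha\in Y,$$

form a basis of the exponential sums with frequencies in $\varepsilon Y$. They are bounded in modulus by $|\xi^\alpha|$ and tend to $\xi^\alpha$ as $\varepsilon\to0$. The spectral measures of $G_m$ and $G_n$ have all moments. By dominated convergence, the two Gram matrices of this basis converge to the positive definite Gram matrices of the monomials. Therefore

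$$\lim_{\varepsilon\to0}\Lambda_{m,n}(\varepsilon Y)=\max_{q\ne0,\ \deg q\le r}\frac{\sum_kb_{m,k}I_k(q)}{\sum_kb_{n,k}I_k(q)}.$$

Let $s=\lceil r/\log^{(n)}r\rceil$. By Lemma 10, the denominator is at least $b_{n,s}I_s(q)\ge e^{-O(r)}I_s(q)$. By Lemma 12 and (5), the numerator is at most

$$e^{2dr}\big(e_m(1)+s^{-r}r!\,b_{m+1,r}\big)I_s(q)\le e^{O(r)}(\log^{(n)}r)^rI_s(q).$$

Here we used $r!\le r^r$ and $b_{m+1,r}\le e_{m+1}(1)$. The logarithm of the limit is thus at most $r\log^{(n+1)}r+O(r)$, which completes the proof of (10).

*Step 3: the upper bound in (11).* Let $M=M(X)<\infty$. Apply Corollary 14 to $e_m$ and $e_n$, and compare the constant terms separately. This gives

$$\Lambda_{m,n}(X)\le\max\Big\{\frac{b_{m,0}}{b_{n,0}},\ \frac{C_{e_m}}{\min_{B(0,AM)}v_n}\Big\}<\infty.$$

Since $v_n$ is radially decreasing, Lemma 10 yields the required bound.

*Step 4: the lower bound in (11).* Let $X$ be a copy of $h\mathbb Z$ on a line, with $h=2/(M-1)$. Then $M(X)=M$. The restriction of $G_n$ to a line is the one-dimensional $G_n$, so we may take $d=1$.

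Let $c_{jh}=(-1)^j$ for $1\le j\le2N$, and let $c$ vanish elsewhere. Since $\sum_xc_x=0$, the constant term of $G_n$ contributes nothing. Dominated convergence and the Poisson summation formula give

$$\lim_{N\to\infty}\frac{G_n[c]}{2N}=\sum_{k\ge1}b_{n,k}\sum_{j\in\mathbb Z}(-1)^je^{-kj^2h^2}=\frac{2\pi}h\sum_{l\text{ odd}}v_n(l\pi/h).$$

The same holds for $G_m$. Hence $\Lambda_{m,n}(X)\ge\inf_{|\xi|\ge\pi/h}v_m(\xi)/v_n(\xi)$. Since $\log^{(m)}R=o(\log^{(n)}R)$, Lemma 10 shows that the logarithm of this infimum is at least $(\pi/2-o(1))M\sqrt{\log^{(n)}M}$. ■

### 4.2 Composition with a General Function

The index lets us pass from the exponential function to all other admissible functions.

**Theorem 16** *Let $g$ be admissible and not affine. Define $K_n$ by (1), with $K$ the Gaussian kernel restricted to $X\subseteq\mathbb R^d$.*

1. *If $M(X)=\infty$, then $\mathcal H_{K_n}\subsetneq\mathcal H_{K_{n+1}}$ for every $n\ge0$.*
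2. *If $M(X)<\infty$, then for every $n\ge1$ the space $\mathcal H_{K_n}$ equals $\mathcal H_K$ when $g(0)=0$, and $\mathbb C+\mathcal H_K$ when $g(0)>0$.*

**Proof** Write $K_n=f_n(K)$ as before, and fix $q\ge2$ in $\operatorname{supp}g$. We first show $K_n\preceq K_n^q$, which gives $K_n\preceq K_{n+1}$.

If $f_n(0)>0$, this follows from $1\preceq K_n$. Otherwise choose $j\ge1$ with $\mathbb G_j\preceq K_n^{q-1}$. Lemma 2 gives $\mathbb G_k\ll(1+j)^{d/2}\mathbb G_{k+j}$ for all $k\ge1$. Summing against the coefficients of $f_n$ yields $K_n\preceq K_n\mathbb G_j\preceq K_n^q$.

If $M(X)=\infty$, then $\Lambda_{2,1}(X)=\infty$ by Theorem 15. Thus $\nu(K)=\infty$ by Corollary 9, and the last assertion of Theorem 8 shows that all inclusions are strict.

If $M(X)<\infty$, Corollary 14 applied to $f_n$ and to the identity function gives $K_n-f_n(0)\asymp K$. For $n\ge1$, we have $f_n(0)=0$ if and only if $g(0)=0$. ■

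The case $X=\mathbb R^d$ contains the strict inclusions in Theorems 13, 18 and 21 of Huang et al. (2023). The first alternative also covers every infinite bounded set, as well as sets without accumulation points such as $\{\sqrt j:j\ge1\}$. The second covers lattices, and also sets with arbitrarily close points such as $\{j,\ j+2^{-j}:j\ge1\}$.

## 5. Hierarchical Exponential Kernels

For $p=1,2$, the RKHS of $K=e^{-\gamma\|x-y\|_p}$ does not depend on $\gamma>0$ (Zhang and Zhao, 2013). Hence $K^2\preceq K$ and $\nu(K)\le1$ on every input set. By Corollary 9, this accounts for the stabilization in Theorem 22 of Huang et al. (2023). Mixtures of exponential kernels show that larger finite indices also occur, so that (2) cannot be replaced with $K^2\preceq1+K$.

**Theorem 17** *For a finite positive Borel measure $\sigma$ on $\mathbb R^d$, let*

$$E_\sigma(x,y)=\int e^{-|\theta\cdot(x-y)|}\,d\sigma(\theta),\qquad x,y\in\mathbb R^d.$$

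*Then $\nu(E_\sigma)\le d$. Equality holds for the additive kernel $\sum_{j=1}^de^{-|x_j-y_j|}$.*

**Proof** Put $k_\theta=e^{-|\theta\cdot(x-y)|}$ and $w(r)=1/(\pi(1+r^2))$. For $\theta_0,\dots,\theta_d\in\mathbb R^d$,

$$\Big(\prod_{j=0}^dk_{\theta_j}\Big)[c]=\int_{\mathbb R^{d+1}}\Big|P_c\Big(\sum_jr_j\theta_j\Big)\Big|^2\prod_jw(r_j)\,dr.$$

Choose a nontrivial relation $\sum_ja_j\theta_j=0$. Partition $\mathbb R^{d+1}$ according to the first index $l$ that minimizes $|r_l/a_l|$ among the indices with $a_l\ne0$.

On the $l$-th part, keep $r_l$ and substitute $s_j=r_j-a_jr_l/a_l$ for $j\ne l$. The Jacobian is $1$, and $\sum_jr_j\theta_j=\sum_{j\ne l}s_j\theta_j$. Moreover $|s_j|\le2|r_j|$, so $w(r_j)\le4w(s_j)$. Enlarging the domain and integrating out $r_l$, we obtain

$$\prod_{j=0}^dk_{\theta_j}\ll4^d\sum_{l=0}^d\prod_{j\ne l}k_{\theta_j}.$$

Integration in $\theta_0,\dots,\theta_d$ gives $E_\sigma^{d+1}\ll(d+1)4^d\sigma(\mathbb R^d)E_\sigma^d$.

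For the additive kernel $E$, take $c_x=(-1)^{x_1+\dots+x_d}$ on $\{0,1\}^d$. Each term in the expansion of $(1+E)^{d-1}$ is independent of some coordinate, so $(1+E)^{d-1}[c]=0$. On the other hand, $E^d[c]\ge(2-2/e)^d>0$. Thus $\nu(E)\ge d$. ■

For the additive kernel and $g(z)=1+z+z^2$, Corollary 9 shows that the step from depth $n\ge1$ to depth $n+1$ enlarges the space exactly when $2^n<d$.

## 6. Hierarchical Polynomial Kernels

Theorem 25 of Huang et al. (2023) proves strict growth for dot-product kernels on $\mathbb R^d$ from the unboundedness of their diagonals. The index gives the exact condition on the input set.

**Theorem 18** *Let $f$ be admissible and nonconstant, and let $K(x,y)=f(x\cdot y)$ on $X\subseteq\mathbb R^d$. Let $g$ be admissible and not affine, with $g'(0)>0$. Then $\mathcal H_{K_n}\subsetneq\mathcal H_{K_{n+1}}$ for all $n\ge0$ if and only if $X$ is infinite.*

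**Proof** Put $L(x,y)=x\cdot y$. By Theorem 8 and Proposition 7, it suffices to show that $\nu(L)<\infty$ exactly when $X$ is finite.

The space $\mathcal H_{(1+L)^N}$ consists of the restrictions to $X$ of the polynomials of degree at most $N$. These finite-dimensional spaces stabilize if and only if their union has finite dimension. Polynomials interpolate arbitrary values on finite sets, so this happens if and only if $X$ is finite. ■

## 7. Conclusion

For a nonaffine admissible layer function with $g'(0)>0$, the index of the base kernel decides whether depth keeps enlarging the RKHS. For Gaussian kernels, the index is infinite exactly when unit balls contain unboundedly many inputs. When the maximal count $M$ is finite, additional layers eventually change only the norm. Theorem 15 bounds this change from both sides, with coalescing grids attaining the lower bound asymptotically and equally spaced points on a line attaining the order of the upper bound.

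We have not determined the best constant in (11). Layer functions with a finite radius of convergence, which arise for neural kernels, are also not covered.
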